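# OPTIMAL INERTIAL ALGORITHMS FOR COMPUTING THE ITERATES AND THE LIMIT OF THE FORWARD-BACKWARD METHOD IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial and viscosity terms change the iterates of the forward-backward method and may change its limit. We determine how fast the output of the unmodified method can be computed, for convex composite minimization in a Hilbert space with step size at most $1/L$. An inertial algorithm returns the $N$th iterate with relative error $\varepsilon$ after $O(\min\{N,\sqrt{N/\varepsilon}\})$ gradient and resolvent evaluations. Under quadratic growth with a known condition number $\kappa$, it returns the limit after $O(\kappa\ln(1+(\kappa\varepsilon)^{-1/2}))$ evaluations. For small $\varepsilon$ and in high dimension, both bounds are optimal up to absolute constants, even among randomized algorithms. A second algorithm applies inertia to the whole trajectory and approximates the first $N$ iterates in $O(\min\{N,\sqrt{N\ln(2N/\varepsilon)}\})$ parallel rounds. For $\varepsilon\le1/N$, this is optimal among deterministic algorithms in infinite dimension.

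**Keywords.** Forward-backward splitting; Inertial algorithm; Oracle complexity; Parallel algorithm; Compressed sensing.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. We consider the inclusion

$$0\in(A+B)x^*,\qquad A=\nabla f,\quad B=\partial g,\tag{1.1}$$

where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. Its solution set $\Omega$, assumed nonempty, consists of the minimizers of $\Phi=f+g$. The basic algorithm for (1.1) is the forward-backward method [14]:

$$x_{n+1}=Tx_n:=(I+\lambda B)^{-1}(I-\lambda A)x_n,\qquad 0<\lambda\le1/L.\tag{1.2}$$

Many modifications of (1.2) have been proposed. In [24], Tseng added a correction step. In [3], Beck and Teboulle used inertia to speed up the decrease of $\Phi$. In [9], Gibali and Thong obtained strong convergence with self-adaptive step sizes. In [16], Luo combined these step sizes with inertial and viscosity terms and tested the resulting method on sparse recovery. Its limit is prescribed by the viscosity term and need not be the limit of (1.2).

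Such modifications change what is computed. This matters when (1.2) is stopped early for regularization, and when the solution is not unique. For least squares, gradient descent selects the solution nearest to $x_0$, with or without momentum [10]. For general convex functions it does not, see [6]. We therefore ask: *how much can (1.2) be accelerated if its output has to be preserved?*

If $f$ is quadratic and $g=0$, the answer is classical. The monomial $t^N$ is approximated within $\varepsilon$ on $[-1,1]$ by a polynomial of degree $O(\sqrt{N\ln(2/\varepsilon)})$, see Newman and Rivlin [19], so this many gradients suffice to approximate $x_N$. Stabilized Runge-Kutta methods also rest on Chebyshev polynomials [7]. These spectral arguments do not apply to nonlinear problems. Under quadratic growth with condition number $\kappa$, restarted inertial methods approximate *some* solution with $O(\sqrt\kappa\ln(2/\varepsilon))$ evaluations [17], but they do not track the limit of (1.2).

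In this paper, we answer the question for nonlinear convex problems. Errors are measured relative to $\operatorname{dist}(x_0,\Omega)$, and complexities are worst cases over all instances in infinite dimension.

1. For $\varepsilon\le10^{-4}$ and $N\ge128$, the number of evaluations needed to compute $x_N$ is
$$\Theta\big(\min\{N,\sqrt{N/\varepsilon}\}\big).$$
2. Under quadratic growth with known $\kappa\ge256$, and for $\varepsilon\le10^{-4}$, the number of evaluations needed to compute the limit of (1.2) is
$$\Theta\big(\kappa\ln(1+(\kappa\varepsilon)^{-1/2})\big).$$
3. For $N\ge16$ and $\varepsilon\le1/N$, the number of parallel rounds that a deterministic algorithm needs to compute $x_N$ is
$$\Theta\big(\min\{N,\sqrt{N\ln(1/\varepsilon)}\}\big).$$

The upper bounds in 1 and 2 are deterministic, and the lower bounds allow randomization. Thus the square root speed-up survives at any fixed accuracy, but the linear rate of convergence to the same limit cannot be accelerated. In parallel, nonlinear problems need the same order of rounds as quadratic ones. To our knowledge, none of the three results was known for nonlinear problems.

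We use several earlier ideas. First-order error estimates for implicit discretizations of convex gradient flows are due to Rulla [22] and to Nochetto, Savaré and Verdi [20]. Combined with an accelerated inner solver, they lead to the upper bound in 1 up to logarithmic factors. We remove these factors by an inertial warm start and a relative error criterion of the type used in [12, 23]. Our lower bound uses smoothed maxima of affine functions [11] and random rotations [25]. Its new feature is a coordinate that makes the trajectory visit many independent hard problems in turn. The parallel algorithm uses the primal-dual form of Nesterov's method [13] and the fact that a gradient can be accelerated in the presence of a monotone term [5]. Iteration on whole trajectories is known as waveform relaxation. Its acceleration for linear equations is studied in [15], while the nonlinear Picard schemes of [1] use a number of rounds proportional to the time horizon.

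Section 2 fixes the model of computation and recalls some facts. Section 3 contains the algorithms and all the complexity proofs. Section 4 gives applications, and Section 5 concludes.

## 2. Preliminaries

We write $J_r^B=(I+rB)^{-1}$. All constants in $O(\cdot)$ are absolute. For a proper, convex, lower semicontinuous function $F$ and $e\ge0$, the notation $v\in\partial_eF(y)$ means that $F(x)\ge F(y)+\langle v,x-y\rangle-e$ for all $x$. The following properties are standard, see [2].

(1) If $v\in\partial_eF(y)$ and $v'\in\partial_{e'}F(y')$, then
$$\langle v-v',y-y'\rangle\ge-e-e'.\tag{2.1}$$

(2) If $v\in\partial F(x)$ and $v'\in\partial F(x')$, then
$$v\in\partial_eF(y)\quad\text{for all }y\in[x,x'],\qquad e=\langle v-v',x-x'\rangle.\tag{2.2}$$
Indeed, $F(y)-F(x)-\langle v,y-x\rangle$ is convex in $y$, vanishes at $x$ and is at most $e$ at $x'$.

(3) If $\varphi$ is convex and $\nabla\varphi$ is $\Lambda$-Lipschitz, then
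$$\frac1{2\Lambda}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\le\frac\Lambda2\|x-y\|^2.\tag{2.3}$$

(4) The Moreau envelope $\tilde F(x)=\min_y\{F(y)+\frac12\|x-y\|^2\}$ is convex, and $\nabla\tilde F=I-J_1^{\partial F}$. Both $J_r^{\partial F}$ and $I-J_r^{\partial F}$ are nonexpansive.

**Definition 2.1.** A *call* returns either $(f(x),Ax)$ or $J_r^Bx$, for a chosen $x\in H$ and $r>0$. A *round* is a finite set of calls made simultaneously. An algorithm chooses its calls and its output as measurable functions of $x_0$, of the given parameters and of the earlier answers. A randomized algorithm may also use a random seed. An *$\varepsilon$-approximation* of $x$ is a point $\hat x$ with $\|\hat x-x\|\le\varepsilon D$, where $D=\operatorname{dist}(x_0,\Omega)$.

**Lemma 2.1.** [2], [3, Lemma 2.3] *The operator $T$ is nonexpansive, $\operatorname{Fix}(T)=\Omega$, and*
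$$2\lambda\big(\Phi(Tx)-\Phi(v)\big)\le\|x-v\|^2-\|Tx-v\|^2,\qquad\forall x,v\in H.$$

## 3. Main results

Replacing $(f,g)$ by $(\lambda f,\lambda g)$ leaves (1.2) unchanged. We may therefore work under the following normalization.

**Assumption 3.1.** In (1.1) and (1.2), $\lambda=1$, the operator $A$ is $1$-Lipschitz, and $\Omega\ne\emptyset$.

The next assumption is used only for results about the limit.

**Assumption 3.2.** For a known $\kappa\ge1$, the inequality $\Phi(x)-\min\Phi\ge\frac1{2\kappa}\operatorname{dist}^2(x,\Omega)$ holds on the closed ball $\mathcal W$ with center $P_\Omega x_0$ and radius $2D$.

Before normalization, $\kappa=1/(\lambda\mu)$, where $\mu$ is the modulus of quadratic growth.

Our first procedure makes one forward-backward step with a long step size $h$ and an averaged gradient. Its inner loop is the accelerated method of similar triangles [8].

---

**Algorithm 1** (long step $\mathcal S_h(u,w)$)

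**Initialization:** Given $u,w\in H$ and $h\ge1$, put $K=\lceil12\sqrt h\rceil$, $y_0=z_0=w$ and $c_0=0$.

**Iterative Steps:** For $k=1,\dots,K$, put $\theta_k=\frac2{k+1}$ and $\sigma_k=\frac{k(k+1)}4$.

**Step 1.** Compute $w_k=(1-\theta_k)y_{k-1}+\theta_kz_{k-1}$ and $c_k=(1-\theta_k)c_{k-1}+\theta_kAw_k$.

**Step 2.** With one resolvent call, compute
$$z_k=\arg\min_x\Big\{g(x)+\langle c_k,x\rangle+\frac{\|x-u\|^2}{2h}+\frac{\|x-w\|^2}{2\sigma_k}\Big\},$$
and put $y_k=(1-\theta_k)y_{k-1}+\theta_kz_k$.

**Output:** $\mathcal S_h(u,w)=J_h^B(u-hc_K)$.

---

**Algorithm 2** (approximation of $x_N$)

**Initialization:** Given $x_0$, $N\ge1$ and $\varepsilon\in(0,1]$, return $T^Nx_0$ if $\varepsilon N<640$. Otherwise, let $S$ be the largest integer with $8^S\le\varepsilon N/80$. Put $t_S=N$ and, for $s=S,\dots,1$,
$$m_s=\big\lfloor8^{-s}(t_s-4^{s-1-S}N)\big\rfloor,\qquad t_{s-1}=t_s-8^sm_s.$$
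Compute $\hat x^{(0)}=T^{t_0}x_0$.

**Iterative Steps:** For $s=1,\dots,S$:

**Step 1.** Put $h=8^s$ and $u_{-1}=u_0=\hat x^{(s-1)}$.

**Step 2.** For $k=0,\dots,m_s-1$, compute
$$u_{k+1}=\mathcal S_h\big(u_k,\;u_k+(u_k-u_{k-1})\big),\tag{3.1}$$
and put $\hat x^{(s)}=u_{m_s}$.

**Output:** $\hat x^{(S)}$.

---

In Lemmas 3.1–3.4, Assumption 3.1 is in force and $R_h=(I+h\partial\Phi)^{-1}$.

**Lemma 3.1.** *For $n\ge1$, we have $\|x_n-x_0\|\le2D$ and $\|x_n-x_{n-1}\|\le2D/n$. If Assumption 3.2 holds and $x\in\mathcal W$, then $T^nx$ converges strongly to a point $T^\infty x\in\Omega$, and*
$$\operatorname{dist}(T^nx,\Omega)\le2^{-n/(2\kappa)}\operatorname{dist}(x,\Omega),\qquad\|T^\infty x-x\|\le2\operatorname{dist}(x,\Omega).\tag{3.2}$$

*Proof.* The first bound follows from $\|x_n-P_\Omega x_0\|\le D$. Lemma 2.1, with $v=P_\Omega x_0$ and with $v=x=x_j$, gives
$$\sum_{k\ge1}(\Phi(x_k)-\min\Phi)\le\frac{D^2}2,\qquad\|x_{j+1}-x_j\|^2\le2(\Phi(x_j)-\Phi(x_{j+1})).$$
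Hence $\sum_{j\ge1}j\|x_{j+1}-x_j\|^2\le D^2$. The norms $\|x_{j+1}-x_j\|$ are nonincreasing, so the second bound follows for $n\ge2$. For $n=1$, it is the first bound.

The operator $T$ maps $\mathcal W$ into itself. Lemma 2.1 with $v=P_\Omega x$ gives $(1+1/\kappa)\operatorname{dist}^2(Tx,\Omega)\le\operatorname{dist}^2(x,\Omega)$ on $\mathcal W$, and $(1+1/\kappa)^\kappa\ge2$. Finally, $\|T^mx-T^nx\|\le2\operatorname{dist}(T^nx,\Omega)$ for $m\ge n$. This proves the remaining assertions. □

**Lemma 3.2.** *For all integers $t,h\ge1$ and $m\ge0$,*
$$\|R_hx_t-x_t\|\le\frac{2hD}t,\qquad\|R_h^mx_t-x_{t+mh}\|\le\frac{4hD}t.$$

*Proof.* Put $a_n=Ax_n$, $d_n=x_n-x_{n+1}$ and $b_{n+1}=d_n-a_n\in Bx_{n+1}$. For $n\ge1$, put $q_n=a_n+b_n\in\partial\Phi(x_n)$. Then
$$q_n=d_n+(b_n-b_{n+1}),\qquad q_{n+1}=d_n-(a_n-a_{n+1}).$$
By (2.3), $\|a_n-a_{n+1}\|^2\le\langle a_n-a_{n+1},d_n\rangle$. Therefore
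$$\|q_n\|^2\ge\|d_n\|^2+2\langle b_n-b_{n+1},d_n\rangle,\qquad\|q_{n+1}\|^2\le\|d_n\|^2-\langle a_n-a_{n+1},d_n\rangle.$$
Both inner products are nonnegative, and the second inequality also holds for $n=0$. Thus $\|q_t\|\le\|d_{t-1}\|\le2D/t$, and
$$e_n:=\langle a_n-a_{n+1},d_n\rangle+\langle b_n-b_{n+1},d_n\rangle\le\|q_n\|^2-\|q_{n+1}\|^2.$$
Applying (2.2) to $f$ and to $g$ shows that $d_n=a_n+b_{n+1}\in\partial_{e_n}\Phi(y)$ for all $y\in[x_n,x_{n+1}]$.

Next, put $p_k=R_h^kx_t$, $v_0=q_t$ and $v_{k+1}=(p_k-p_{k+1})/h$. Then $v_k\in\partial\Phi(p_k)$. By (2.2), $v_{k+1}\in\partial_{e_k'}\Phi(y)$ on $[p_k,p_{k+1}]$, where
$$0\le e_k'=h\langle v_k-v_{k+1},v_{k+1}\rangle\le\frac h2\big(\|v_k\|^2-\|v_{k+1}\|^2\big).$$
In particular $\|v_1\|\le\|q_t\|$, which gives the first assertion.

Let $U$ and $V$ be the piecewise linear curves on $[0,mh]$ with $U(j)=x_{t+j}$ and $V(kh)=p_k$. For $s\in(j,j+1)\cap(kh,(k+1)h)$, inequality (2.1) gives
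$$\frac12\frac d{ds}\|U(s)-V(s)\|^2\le e_{t+j}+e_k'.$$
Integration yields $\|x_{t+mh}-p_m\|^2\le(2+h^2)\|q_t\|^2\le12h^2D^2/t^2$. □

**Lemma 3.3.** *Let $u^+=\mathcal S_h(u,w)$. There are $y\in H$ and $e\ge0$ such that*
$$\frac{u-u^+}h\in\partial_e\Phi(y),\qquad\|y-u^+\|^2+2he\le\frac1{36}\|u^+-w\|^2.$$

*Proof.* Put $G=g+\frac1{2h}\|\cdot-u\|^2$. Let $l_k$ be the linearization of $f$ at $w_k$, and let $f_k=(1-\theta_k)f_{k-1}+\theta_kl_k$ with $f_0=0$. Since $\theta_1=1$, each $f_k$ with $k\ge1$ is an affine minorant of $f$ with gradient $c_k$. Define $\psi_0=\frac12\|\cdot-w\|^2$ and
$$\psi_k=\sigma_k(f_k+G)+\psi_0=\psi_{k-1}+\sigma_k\theta_k(l_k+G).$$
The function $\psi_k$ is $1$-strongly convex with minimizer $z_k$.

We claim that $\psi_k(z_k)\ge\sigma_k(f+G)(y_k)$, where terms with the factor $\sigma_0=0$ are read as zero. We have $\sigma_{k-1}=(1-\theta_k)\sigma_k$, $\sigma_k\theta_k^2\le1$ and $y_k-w_k=\theta_k(z_k-z_{k-1})$. Induction, convexity and (2.3) give
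$$\begin{aligned}\psi_k(z_k)&\ge\sigma_{k-1}(l_k+G)(y_{k-1})+\tfrac12\|z_k-z_{k-1}\|^2+\sigma_k\theta_k(l_k+G)(z_k)\\&\ge\sigma_k\big[(l_k+G)(y_k)+\tfrac12\|y_k-w_k\|^2\big]\ge\sigma_k(f+G)(y_k).\end{aligned}$$

Take $y=y_K$. The vector $v=(u-u^+)/h$ belongs to $\partial(f_K+g)(u^+)$. Hence $v\in\partial_e\Phi(y)$ with
$$e=\Phi(y)-(f_K+g)(u^+)-\langle v,y-u^+\rangle\ge0.$$
Expanding the squares and using $\psi_K(z_K)\le\psi_K(u^+)$, we obtain
$$\|y-u^+\|^2+2he=2h\big[(f+G)(y)-(f_K+G)(u^+)\big]\le\frac h{\sigma_K}\|u^+-w\|^2.$$
It remains to note that $\sigma_K\ge36h$. □

The next lemma explains the inertial term in (3.1). Each long step has only a fixed relative accuracy, yet the total error is bounded independently of the number of steps.

**Lemma 3.4.** *Let $\{u_k\}$ satisfy (3.1) with $u_{-1}=u_0$. Then, for all $m\ge0$,*
$$\|u_m-R_h^mu_0\|\le\tfrac12\|u_0-R_hu_0\|.$$

*Proof.* Let $m\ge1$. Let $(y_k,e_k)$ be given by Lemma 3.3 for the step that produces $u_k$. Put $d_k=u_{k-1}-u_k$ and $r_k=y_k-u_k$. Then $d_0=0$ and
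$$\delta_k:=\|r_k\|^2+2he_k\le\tfrac1{36}\|d_k-d_{k-1}\|^2.\tag{3.3}$$

Let $E_k=u_k-R_h^ku_0$ and $\zeta=E_{k-1}-E_k$. By (2.1), $\langle\zeta,E_k+r_k\rangle\ge-he_k$. Hence
$$\|E_{k-1}\|^2-\|E_k\|^2\ge\|\zeta\|^2-2\langle\zeta,r_k\rangle-2he_k\ge-\delta_k.$$
Thus $\|E_m\|^2\le\Sigma:=\delta_1+\dots+\delta_m$.

Now let $k\ge1$ and $\eta=d_k-d_{k+1}$. By (2.1), $\langle\eta,d_{k+1}+r_k-r_{k+1}\rangle\ge-h(e_k+e_{k+1})$. Therefore
$$\begin{aligned}\|d_k\|^2-\|d_{k+1}\|^2&\ge\|\eta\|^2-2\|\eta\|\|r_k-r_{k+1}\|-2h(e_k+e_{k+1})\\&\ge\tfrac12\|\eta\|^2-4(\delta_k+\delta_{k+1}).\end{aligned}$$
Summing over $1\le k<m$ and using (3.3), we get $36\Sigma\le3\|d_1\|^2+16\Sigma$.

Finally, $\|E_1\|\le\|d_1\|/6$, so $\|d_1\|\le\frac65\|u_0-R_hu_0\|$. It follows that
$$\Sigma\le\tfrac3{20}\cdot\tfrac{36}{25}\|u_0-R_hu_0\|^2\le\tfrac14\|u_0-R_hu_0\|^2.\qquad\square$$

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\varepsilon\in(0,1]$.*

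*(1) Algorithm 2 returns an $\varepsilon$-approximation of $x_N$ after $O(\min\{N,\sqrt{N/\varepsilon}\})$ calls.*

*(2) If Assumption 3.2 also holds, then restarting Algorithm 2 yields an $\varepsilon$-approximation of $T^\infty x_0$ after $O(\kappa\ln(1+(\kappa\varepsilon)^{-1/2}))$ calls.*

*Proof.* Part (1) is clear if $\varepsilon N<640$, so Steps 1 and 2 treat the other case.

**Step 1.** We bound the error. By construction,
$$4^{s-1-S}N\le t_{s-1}<4^{s-1-S}N+8^s.\tag{3.4}$$
Put $\Delta_s=\|\hat x^{(s)}-x_{t_s}\|$, so that $\Delta_0=0$. Consider stage $s$, with $h=8^s$ and $t=t_{s-1}$. Since $I-R_h$ is nonexpansive, Lemma 3.2 gives $\|u_0-R_hu_0\|\le\Delta_{s-1}+2hD/t$. Lemmas 3.2 and 3.4, the nonexpansiveness of $R_h$ and (3.4) give
$$\Delta_s\le\frac12\Big(\Delta_{s-1}+\frac{2hD}t\Big)+\Delta_{s-1}+\frac{4hD}t\le\frac32\Delta_{s-1}+20\cdot2^{s-S}\,\frac{8^SD}N.$$
Consequently,
$$\Delta_S\le20\,\frac{8^SD}N\sum_{j\ge0}\Big(\frac34\Big)^j\le\varepsilon D.$$

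**Step 2.** We count the calls. A long step uses $O(\sqrt h)$ calls. By (3.4), $t_0\le4^{-S}N+8$ and $m_s\le4^{s-S}8^{-s}N+8$. The total is
$$O\Big(t_0+\sum_{s=1}^Sm_s8^{s/2}\Big)=O\big(N8^{-S/2}+8^{S/2}\big).$$
Since $\varepsilon N/640<8^S\le N$, this is $O(\sqrt{N/\varepsilon})$. Also $\sqrt{N/\varepsilon}\le N$ in the present case. This proves (1).

**Step 3.** We prove (2). Put $N=\lceil6\kappa\rceil$, and let $P$ be the least integer with $4^{-P}\le\varepsilon/4$. For $0\le s<P$, put $\varepsilon_s=2^s\varepsilon/16$, which is at most $1/8$. Let $v_0=x_0$, and let $v_{s+1}$ be the output of Algorithm 2 for $(v_s,N,\varepsilon_s)$. By part (1),
$$\|v_{s+1}-T^Nv_s\|\le\varepsilon_s\operatorname{dist}(v_s,\Omega).$$
Induction with (3.2) gives
$$\operatorname{dist}(v_s,\Omega)\le4^{-s}D,\qquad\|v_s-P_\Omega x_0\|\le D+\sum_{j<s}\varepsilon_j4^{-j}D\le2D.$$
On $\mathcal W$, the map $T^\infty$ is nonexpansive and $T^\infty T^N=T^\infty$. Hence
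$$\|v_P-T^\infty x_0\|\le2\cdot4^{-P}D+\sum_{s<P}\varepsilon_s4^{-s}D\le\varepsilon D.$$
With $a=(\kappa\varepsilon)^{-1/2}$, the number of calls is
$$O\Big(\kappa\sum_{s\ge0}\min\{1,2^{-s/2}a\}\Big)=O(\kappa\ln(1+a)).\qquad\square$$

We now construct instances that show the optimality of both bounds. Fix positive integers $\ell,\omega,n$ with $n\ge\omega\ge32\ell^2$. Put
$$r=\frac{4\ell^2}\omega\le\frac18,\qquad J=\Big\lceil\frac{3n}{r\omega}\Big\rceil,\qquad\tau_j=e^{-rj},\qquad\beta_j=\frac{r^2\tau_j^2}{25\ell}.$$
The index set $\mathcal I=\{0,\dots,J\}\times\{1,\dots,\ell\}$ satisfies $|\mathcal I|\le n/\ell$. The indices with first entry $j$ form *block $j$*.

Write $H=\mathbb R\times H'$, and let $(e_{ji})_{(j,i)\in\mathcal I}$ be an orthonormal family in $H'$. Define
$$z_{ji}(y)=\sqrt{\omega/\beta_j}\,\langle e_{ji},y\rangle,\qquad q_j(t)=\tau_jt-\tfrac12\tau_j^2=\tfrac12t^2-\tfrac12(t-\tau_j)^2,$$
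$$p_{ji}(t,y)=q_j(t)-\beta_j\big(2i+z_{ji}(y)\big),\qquad C=\{y:\|y\|\le2,\ z_{ji}(y)\ge-1\ \ \forall(j,i)\in\mathcal I\},$$
$$\Psi(t,y)=\frac1\omega\Big[\frac{t^2}2+\max\Big\{0,\max_{(j,i)\in\mathcal I}p_{ji}(t,y)\Big\}\Big]+\iota_C(y),$$
where $\iota_C$ is the indicator function of $C$. The instance is
$$f=\tilde\Psi,\qquad g=0,\qquad x_0=(1,0).\tag{3.5}$$

Here $T=J_1^{\partial\Psi}$. Since $p_{ji}<q_j$ on $\mathbb R\times C$ and $q_j(0)<0$, we have $\Omega=\{0\}\times C$, $\min f=0$ and $D=1$. Moreover,
$$f(t,y)\ge\frac{t^2}{2(\omega+1)}+\frac12\operatorname{dist}^2(y,C).$$
So Assumption 3.1 holds, and the growth inequality holds on all of $H$ for every $\kappa\ge\omega+1$.

Let $(t',y')=T(t,y)$. Since $0$ satisfies all constraints of $C$ strictly, the optimality conditions are
$$t=t'+\frac1\omega\Big(t'+\sum\pi_{ji}\tau_j\Big),\qquad y'=c\Big(y+\sum(\pi_{ji}+\nu_{ji})\sqrt{\beta_j/\omega}\;e_{ji}\Big).\tag{3.6}$$
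Call an index *active* if $p_{ji}(t',y')$ attains the outer maximum in $\Psi$. The multipliers have the following properties:

- $\pi_{ji}\ge0$ vanishes unless $(j,i)$ is active, and $\sum\pi_{ji}\le1$, with equality if the maximum is positive;
- $\nu_{ji}\ge0$ vanishes unless $z_{ji}(y')=-1$;
- $c\in(0,1]$, and $c=1$ if $\|y'\|<2$.

In particular, $z_{ji}(y')=c(z_{ji}(y)+\pi_{ji}+\nu_{ji})$. An active index satisfies $q_j(t')>0$, that is, $\tau_j<2t'$. Hence no index is active if $t\le0$, while
$$(1+3/\omega)^{-1}t\le t'\le(1+1/\omega)^{-1}t\qquad\text{if }t>0.\tag{3.7}$$

The first of the next two lemmas shows that the trajectory spreads over many directions. The second shows that a call discloses at most three of them.

**Lemma 3.5.** *Let $x_k=(t_k,y_k)$ be the iterates for (3.5), and let $\mathcal K\subset\mathcal I$ satisfy $|\mathcal K|\le n/(48\ell)$. Then, for every $k\ge n$,*
$$\Big(\sum_{(j,i)\notin\mathcal K}\langle e_{ji},y_k\rangle^2\Big)^{1/2}\ge0.35\,\frac{\ell^2}\omega\,e^{-3n/\omega}.$$

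*Proof.* Since $0\in\Omega$, we have $\|y_k\|\le1$, so $c=1$ at every step. The numbers $z_{ji}^k=z_{ji}(y_k)$ therefore start at $0$ and are nondecreasing. Thus $\nu_{ji}=0$, and each step adds $\pi_{ji}$ to $z_{ji}$. By (3.7), $1\ge t_k\ge e^{-3n/\omega}\ge\tau_J$ for $k\le n$.

We show by induction that $z_{ji}^k\le24\ell$ for $k\le n$. If this holds before step $k$, then $z_{ji}^m\le24\ell+1$ for all $m\le k$. Fix $1\le m\le k$, and choose $j^*$ with $e^{-r}t_m\le\tau_{j^*}\le t_m$. Then
$$p_{j^*1}(t_m,y_m)\ge\frac{t_m^2}2-\frac{r^2t_m^2}2-\frac{r^2t_m^2}{25\ell}(24\ell+3)\ge\frac{t_m^2}2-2r^2t_m^2>0.\tag{3.8}$$
If $(j,i)$ is active at step $m$, then $q_j(t_m)\ge p_{j^*1}(t_m,y_m)$, and so $|\tau_j-t_m|\le2rt_m$. This confines $\ln t_m$ to an interval of length $\ln\frac{1+2r}{1-2r}\le5r$.

By (3.7), $\ln t_m$ decreases by at least $1/(\omega+1)$ at each step. So block $j$ has an active index in at most $1+5r(\omega+1)\le22\ell^2$ of the first $k$ steps. Hence some $i'$ satisfies $z_{ji'}^k\le22\ell$. If $z_{ji}$ increases at step $k$, then $(j,i)$ is active, and
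$$2i+z_{ji}^k\le2i'+z_{ji'}^k\le24\ell.$$
This completes the induction.

By (3.8), $\sum\pi_{ji}=1$ at each of the first $n$ steps. Therefore $\sum_{\mathcal I}z_{ji}^n=n$, and the indices outside $\mathcal K$ contribute at least $n/2$. For $k\ge n$, monotonicity and the Cauchy-Schwarz inequality give
$$\sum_{(j,i)\notin\mathcal K}\langle e_{ji},y_k\rangle^2\ge\frac{\beta_J}\omega\cdot\frac{(n/2)^2}{n/\ell}\ge\frac{r^2\tau_J^2}{100}.$$
Since $\tau_J\ge e^{-1/8}e^{-3n/\omega}$, the assertion follows. □

For $\mathcal K\subset\mathcal I$, let $\Psi_{\mathcal K}$ be obtained from $\Psi$ by deleting all affine pieces and linear constraints with indices outside $\mathcal K$. Call a block *open* if it is not contained in $\mathcal K$.

Given $t$, select the open block with the smallest $\tau_j\ge t$ and the two open blocks with the largest $\tau_j<t$, as far as they exist. From each selected block, add its first missing index to $\mathcal K$. The resulting set $\mathcal K^+$ depends only on $\mathcal K$ and $t$, and $|\mathcal K^+|\le|\mathcal K|+3$.

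**Lemma 3.6.** *Let $\delta>0$ satisfy $|\mathcal I|\delta^2\le3/4$ and $16\delta\sqrt{\omega/\beta_J}\le1$. Let $y^\perp$ be the component of $y$ orthogonal to all $e_{ji}$ with $(j,i)\in\mathcal K$, and suppose that*
$$|\langle e_{ji},y\rangle|\le\delta\|y^\perp\|,\qquad\forall(j,i)\notin\mathcal K.\tag{3.9}$$
*Then $\tilde\Psi$ and $\tilde\Psi_{\mathcal K^+}$ have the same value and the same gradient at $(t,y)$.*

*Proof.* The component of $y$ orthogonal to all the $e_{ji}$ has norm at least $\|y^\perp\|/2$. By (3.6) and $\|y'\|\le2$, it follows that $c\|y^\perp\|\le4$. Hence $c|z_{ji}(y)|\le1/4$ outside $\mathcal K$, and
$$\nu_{ji}=0,\qquad-\tfrac14\le z_{ji}(y')\le\tfrac54,\qquad\forall(j,i)\notin\mathcal K.\tag{3.10}$$

We show that no index $(j,i)\notin\mathcal K^+$ is active. We may assume that $t>0$. If block $j$ was selected, its added index $(j,i')$ has $i'<i$. Then (3.10) gives $p_{ji'}(t',y')>p_{ji}(t',y')$.

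If block $j$ was not selected, then some selected block $j'$ has $\tau_{j'}$ between $t'$ and $\tau_j$. For $\tau_j\ge t$ this is clear. For $\tau_j<t$, take the lower of the two selected blocks below $t$. It satisfies $\tau_{j'}<e^{-r}t\le t'$, by (3.7) and $r\ge4/\omega$. In both cases,
$$q_{j'}(t')-q_j(t')\ge\tfrac12(\tau_j-\tau_{j'})^2\ge\tfrac12(1-e^{-r})^2\tau_{j'}^2>4\ell\beta_{j'}.$$
By (3.10), the added index $(j',i')$ therefore satisfies
$$p_{j'i'}(t',y')\ge q_{j'}(t')-4\ell\beta_{j'}>q_j(t')>p_{ji}(t',y').$$

Thus all multipliers outside $\mathcal K^+$ vanish, and $\Psi(t',y')=\Psi_{\mathcal K^+}(t',y')$. The conditions (3.6) then show that $(t',y')$ is also the proximal point of $(t,y)$ for $\Psi_{\mathcal K^+}$. □

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le10^{-4}$, and let $\dim H$ be infinite or sufficiently large in terms of the parameters. Consider a randomized algorithm that makes at most $Q$ calls.*

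*(1) Let $N\ge128$. If the algorithm returns an $\varepsilon$-approximation of $x_N$ with probability at least $1/2$ on every instance satisfying Assumption 3.1, then*
$$Q\ge c_0\min\{N,\sqrt{N/\varepsilon}\}.$$

*(2) Let $\kappa\ge256$. If the algorithm returns an $\varepsilon$-approximation of $T^\infty x_0$ with probability at least $1/2$ on every instance satisfying Assumptions 3.1 and 3.2, then*
$$Q\ge c_0\,\kappa\ln\big(1+(\kappa\varepsilon)^{-1/2}\big).$$

*Both bounds hold even if $g=0$.*

*Proof.* **Step 1.** Let $n\ge\omega\ge32\ell^2$ and $Q\le n/(144\ell)$. We claim that, on some instance (3.5), the output $\hat x=(\hat t,\hat y)$ satisfies
$$\inf_{k\ge n}\|\hat x-x_k\|>\frac{\ell^2}{3\omega}e^{-3n/\omega}\tag{3.11}$$
with probability at least $3/4$.

Draw $(e_{ji})$ uniformly among the orthonormal families in a fixed $d$-dimensional subspace of $H'$. Resolvent calls carry no information, since $B=0$. Consider a simulated run that starts with $\mathcal K=\emptyset$. At a query $(t,y)$, it replaces $\mathcal K$ by $\mathcal K^+$ and answers with $\tilde\Psi_{\mathcal K^+}$.

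Each simulated query, and the simulated output, is determined by the seed and by the vectors indexed by the current set $\mathcal K$. Conditionally on these, each remaining vector is uniform on the unit sphere of a subspace of dimension at least $d-|\mathcal I|$ that is orthogonal to the disclosed vectors. By Markov's inequality, (3.9) holds at all queries and at the output, except with probability at most
$$\frac{(Q+1)|\mathcal I|}{\delta^2(d-|\mathcal I|)}.$$

Outside this exceptional event, Lemma 3.6 shows inductively that the simulated run is the true run. At its end, $|\mathcal K|\le3Q\le n/(48\ell)$. If $\|\hat y\|>2$, then (3.11) holds because $\|y_k\|\le1$. Otherwise, (3.9) and Lemma 3.5 give
$$\|\hat y-y_k\|\ge0.35\,\frac{\ell^2}\omega e^{-3n/\omega}-2\delta\sqrt{|\mathcal I|},\qquad\forall k\ge n.$$
Choose $\delta$ small and then $d$ large, both in terms of $\ell,\omega,n$ only. Averaging over the orthonormal families proves the claim.

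**Step 2.** We prove (1). Take $n=\omega=N$ and $\ell=\lceil8\sqrt{\varepsilon N}\rceil$. Then $32\ell^2\le4096\varepsilon N+64\le N$. The right side of (3.11) is at least $64\varepsilon/(3e^3)>\varepsilon$. Hence $Q>N/(144\ell)$, as required.

**Step 3.** We prove (2). Take $\omega=\lfloor\kappa\rfloor-1$. Inequality (3.11) also bounds the distance to the limit. So Step 2, with $\omega$ in place of $N$, gives a lower bound of order $\min\{\kappa,\sqrt{\kappa/\varepsilon}\}$. This suffices if $\kappa\varepsilon\ge e^{-10}$.

If $\kappa\varepsilon<e^{-10}$, take
$$\ell=1,\qquad n=\Big\lfloor\frac\omega3\ln\frac1{3\omega\varepsilon}\Big\rfloor\ge\omega.$$
The right side of (3.11) is again at least $\varepsilon$. Hence $Q>n/144$, which has order $\kappa\ln(1/(\kappa\varepsilon))$. □

**Remark 3.1.** Fix $\kappa\ge256$ and let $\dim H=\infty$. Suppose that an algorithm is within $C_\kappa q^kD$ of $T^\infty x_0$ after $k$ calls, on every instance with this $\kappa$. Letting $\varepsilon\to0$ in Theorem 3.2 gives $\ln(1/q)=O(1/\kappa)$, whatever the constant $C_\kappa$. By (3.2), method (1.2) already attains this order. So no choice of inertial terms or step sizes can keep the limit and have the rate $1-\Theta(\kappa^{-1/2})$.

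Parallel calls remove this obstruction. We treat a more general recursion,
$$s_{n+1}=s_n-\nabla\varphi_n(s_n),\qquad n=0,\dots,M-1,\tag{3.12}$$
where each $\varphi_n$ is convex with a $\Lambda$-Lipschitz gradient and $0<\Lambda\le1$. In the next algorithm, $X^k$, $Y^k$ and $G^k$ belong to $H^M$, with components indexed by $n=0,\dots,M-1$.

---

**Algorithm 3** (inertia on the trajectory)

**Initialization:** Take a guess $\bar s_0,\dots,\bar s_M$ and an integer $1\le K\le6\Lambda M$. Put $\alpha=K/(12\Lambda M)$, $\theta=1-\alpha/2$ and
$$Y_n^0=\bar s_n,\qquad X_n^{-1}=X_n^0=\tfrac12(\bar s_n+\bar s_{n+1}),\qquad G_n^0=\nabla\varphi_n(Y_n^0).$$

**Iterative Steps:** For $k=1,\dots,K$:

**Step 1.** Compute
$$Y^k=(1-\alpha)Y^{k-1}+\alpha\big(X^{k-1}+\theta(X^{k-1}-X^{k-2})+\tfrac12G^{k-1}\big).$$

**Step 2.** In one round, compute $G_n^k=\nabla\varphi_n(Y_n^k)$ for all $n$.

**Step 3.** Without further calls, put $\xi_0=s_0$ and compute
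$$(1+\alpha\Lambda)\xi_{n+1}=(1-\alpha\Lambda)\xi_n+2\alpha\Lambda X_n^{k-1}-G_n^k,\qquad X_n^k=\tfrac12(\xi_n+\xi_{n+1}).$$

**Output:** $\hat s_{n+1}=X_n^K-\frac12G_n^K$ for $n=0,\dots,M-1$.

---

**Theorem 3.3.** *Let $\{s_n\}$ satisfy (3.12), and let $\|\bar s_n-s_n\|\le R$ for all $n$. Algorithm 3 uses $K+1$ rounds of $M$ gradient evaluations, and*
$$\max_{1\le n\le M}\|\hat s_n-s_n\|\le\frac R{\alpha^2\sqrt\Lambda}\exp\Big(-\frac{K^2}{96\Lambda M}\Big).$$

*Proof.* Note that $\alpha\le1/2$. Put $\rho=1-2\Lambda\alpha^2$, and equip $H^M$ with the inner product $\sum_n\rho^n\langle\cdot_n,\cdot_n\rangle$. The iteration has the fixed point
$$Y_n=\xi_n=s_n,\qquad X_n=\tfrac12(s_n+s_{n+1}),\qquad G_n=s_n-s_{n+1}.$$
Let $\mathbf x^k,\mathbf y^k,\mathbf a^k$ be the deviations of $X^k,Y^k,G^k$ from it. Put $\mathbf d^k=\mathbf x^k-\mathbf x^{k-1}$ and
$$F_k=\sum_n\rho^n\big[\varphi_n(Y_n^k)-\varphi_n(s_n)-\langle\nabla\varphi_n(s_n),Y_n^k-s_n\rangle\big].$$

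**Step 1.** We use convexity. By (2.3),
$$\frac{\|\mathbf a^k\|^2}{2\Lambda}\le F_k\le\langle\mathbf a^k,\mathbf y^k\rangle-\frac{\|\mathbf a^k\|^2}{2\Lambda},\qquad F_k-F_{k-1}\le\langle\mathbf a^k,\mathbf y^k-\mathbf y^{k-1}\rangle-\frac{\|\mathbf a^k-\mathbf a^{k-1}\|^2}{2\Lambda}.$$
Add the two upper bounds with weights $\alpha$ and $1-\alpha$, and insert the formula for $Y^k$. Since
$$\tfrac12\langle\mathbf a^k,\mathbf a^{k-1}\rangle-\tfrac1{2\Lambda}\|\mathbf a^k\|^2\le\tfrac\Lambda8\|\mathbf a^{k-1}\|^2\le\tfrac14F_{k-1},$$
we obtain
$$\begin{aligned}F_k-\theta F_{k-1}&\le\alpha\langle\mathbf a^k,\mathbf x^{k-1}+\theta\mathbf d^{k-1}\rangle-\tfrac1{4\Lambda}\|\mathbf a^k-\mathbf a^{k-1}\|^2\\&\le\alpha\langle\mathbf a^k,\mathbf x^k\rangle-\alpha\langle\mathbf a^k,\mathbf d^k\rangle+\theta\alpha\langle\mathbf a^{k-1},\mathbf d^{k-1}\rangle+\theta\Lambda\alpha^2\|\mathbf d^{k-1}\|^2.\end{aligned}\tag{3.13}$$
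The last line uses Young's inequality.

**Step 2.** We use the linear recursion. In iteration $k$, put $\eta_n=\xi_n-s_n$. Then $\eta_0=0$, $\mathbf x_n^k=\frac12(\eta_n+\eta_{n+1})$ and
$$\mathbf a_n^k=-2\alpha\Lambda\mathbf d_n^k-(\eta_{n+1}-\eta_n).$$
Summation by parts gives
$$\sum_n\rho^n\langle\eta_{n+1}-\eta_n,\mathbf x_n^k\rangle=\frac12\sum_n\rho^n\big(\|\eta_{n+1}\|^2-\|\eta_n\|^2\big)\ge\frac{1-\rho}2\sum_{n=1}^M\rho^{n-1}\|\eta_n\|^2\ge\Lambda\alpha^2\|\mathbf x^k\|^2.$$
Hence
$$\alpha\langle\mathbf a^k,\mathbf x^k\rangle\le\Lambda\alpha^2\big(\|\mathbf x^{k-1}\|^2-(1+\alpha)\|\mathbf x^k\|^2-\|\mathbf d^k\|^2\big).\tag{3.14}$$

**Step 3.** Define
$$\mathcal E_k=F_k+\alpha\langle\mathbf a^k,\mathbf d^k\rangle+\Lambda\alpha^2\|\mathbf d^k\|^2+\Lambda\alpha^2(1+\alpha)\|\mathbf x^k\|^2.$$
Since $\theta(1+\alpha)\ge1$, inequalities (3.13) and (3.14) give $\mathcal E_k\le\theta\mathcal E_{k-1}$. By Young's inequality and (2.3),
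$$\mathcal E_k\ge\frac{\|\mathbf a^k\|^2}{4\Lambda}+\Lambda\alpha^2\|\mathbf x^k\|^2,\qquad\mathcal E_0\le\frac{\Lambda R^2}{1-\rho}=\frac{R^2}{2\alpha^2}.$$
Also $\rho^{-M}\le e^{3\Lambda\alpha^2M}$, because $\rho\ge1/2$. Therefore
$$\|\hat s_{n+1}-s_{n+1}\|^2\le2\|\mathbf x_n^K\|^2+\tfrac12\|\mathbf a_n^K\|^2\le\frac{2\rho^{-M}}{\Lambda\alpha^2}\mathcal E_K\le\frac{R^2}{\Lambda\alpha^4}\,e^{3\Lambda\alpha^2M-\alpha K/2}.$$
The exponent equals $-K^2/(48\Lambda M)$. □

**Theorem 3.4.** *Let Assumption 3.1 hold and let $\varepsilon\in(0,1]$.*

*(1) One can compute $\varepsilon$-approximations of all of $x_1,\dots,x_N$ in $O(\min\{N,\sqrt{N\ln(2N/\varepsilon)}\})$ rounds of at most $2N$ calls each.*

*(2) If Assumption 3.2 also holds, then $O(\sqrt\kappa\ln(2\kappa/\varepsilon))$ rounds suffice for an $\varepsilon$-approximation of $T^\infty x_0$.*

*(3) Let $\dim H=\infty$, $N\ge16$ and $\varepsilon\le1/N$. If a deterministic algorithm returns an $\varepsilon$-approximation of $x_N$ within $K$ rounds on every instance, then*
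$$K+1\ge\min\big\{N/2,\ \sqrt{N\ln(1/\varepsilon)/8}\big\}.$$

*Proof.* (1) Take $M=2N$, $\Lambda=1$, $s_0=x_0$, $\varphi_{2n}=f$ and $\varphi_{2n+1}=\tilde g$. Then $s_{2n}=x_n$ and $s_{2n+1}=(I-A)x_n$. Use the guess $\bar s_{2n}=x_0$, $\bar s_{2n+1}=(I-A)x_0$. Since $I-A$ is nonexpansive, Lemma 3.1 allows $R=2D$. Apply Theorem 3.3 with
$$K=\Big\lceil\sqrt{192N\ln(1152N^2/\varepsilon)}\Big\rceil.$$
If $K>12N$, run (1.2) instead.

(2) Take $N=\lceil2\kappa\log_2(4/\varepsilon)\rceil$. By (3.2), $\|x_N-T^\infty x_0\|\le\varepsilon D/2$. Now apply (1) with accuracy $\varepsilon/2$.

(3) We use the classical resisting oracle [18]. For orthonormal vectors $e_{-N},\dots,e_N$, put
$$f(x)=\frac18\sum_{i=-N}^{N-1}\langle e_{i+1}-e_i,x\rangle^2,\qquad g=0,\qquad x_0=e_0.$$
Then $D\le1$ and $\langle x_N,e_i\rangle=4^{-N}\binom{2N}{N+i}$.

Suppose that $k:=K+1\le N/2$. Once the queries of round $j$ are known, choose $e_{\pm j}$ orthogonal to all queries so far. At the end, choose the remaining vectors orthogonal to all queries and to the output. The answers in round $j$ involve only the $e_i$ with $|i|\le j$, so this is consistent. The error is at least
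$$\langle x_N,e_k\rangle\ge4^{-N}\binom{2N}N\Big(1-\frac kN\Big)^k\ge\frac{e^{-2k^2/N}}{2\sqrt N}.$$
Hence $e^{-2k^2/N}\le2\sqrt N\varepsilon\le\varepsilon^{1/4}$, which gives the bound. □

**Remark 3.2.** The gradient structure in (1.1) cannot be dropped. Let $U$ permute orthonormal vectors $e_0,\dots,e_N$ cyclically and fix their orthogonal complement. Then $A=(I-U)/2$ is firmly nonexpansive. With $B=0$ and $x_0=e_0$, we have $\langle x_N,e_i\rangle=2^{-N}\binom Ni$. The argument above shows that a deterministic algorithm needs at least $N/2$ rounds when $\varepsilon<1/(N+1)$.

## 4. Applications

The examples below are consequences of Section 3. We report no numerical experiments.

**Example 4.1.** Consider the basis pursuit denoising problem
$$\min_{x\in\mathbb R^d}\ \tfrac12\|\mathsf Mx-b\|^2+\gamma\|x\|_1,\qquad\gamma>0.$$
With $\lambda\le\|\mathsf M\|^{-2}$, method (1.2) is iterative soft thresholding. By Theorem 3.1, the signal it produces after $N$ iterations can be computed with relative error $\varepsilon$ from $O(\sqrt{N/\varepsilon})$ thresholdings and products with $\mathsf M$ and $\mathsf M^{\mathsf T}$. This requires no condition on $\mathsf M$ and no identification of the support.

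Quadratic growth holds on bounded sets for this problem [4]. Given a valid $\kappa$, Theorem 3.1(2) therefore approximates the particular minimizer that soft thresholding selects with $O(\sqrt{\kappa/\varepsilon})$ such operations. Theorem 3.2 concerns the general class (1.1), and we do not claim optimality within this subclass.

**Example 4.2.** Let $Ax=\mathsf Qx-c$, where $\mathsf Q$ is self-adjoint and positive semidefinite, as in Example 4.1. Normalize so that $\lambda=1$ and suppose that $\|\mathsf Q\|<1$. Put $W=I-\mathsf Q$. Tseng's step is
$$y=J_1^B(Wx+c),\qquad z=y-(Ay-Ax).$$
It satisfies $x-z=W(x-y)=\nabla\chi(x)$, where
$$\chi(x)=\tfrac12\langle x,(W-W^2)x\rangle-\langle Wc,x\rangle+\tilde g(Wx+c)$$
is, up to a constant, the forward-backward envelope [21]. Both $\chi$ and $\frac12\langle\cdot,W\cdot\rangle-\chi$ are convex, so $\nabla\chi$ is $1$-Lipschitz. Since $W$ is invertible, $\arg\min\chi=\Omega$. Theorems 3.1(1) and 3.4(1) therefore also compute the iterates of Tseng's method on these problems.

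Now take nonnegative weights with $\alpha_n+\beta_n+\gamma_n=1$, and let $\varrho\in[0,1)$. The viscosity step $x_{n+1}=\alpha_n\varrho x_n+\beta_nx_n+\gamma_nz_n$ has the form (3.12) with $\Lambda=1$ and
$$\varphi_n=\tfrac12\alpha_n(1-\varrho)\|\cdot\|^2+\gamma_n\chi.$$
So Theorem 3.3 covers Algorithm 2 of [16] on these problems when its inertial parameter is zero, its step size stays constant and its contraction is $\varrho I$.

**Example 4.3.** The functions in (3.12) may be unrelated to each other. The choice $\varphi_n=\frac12\operatorname{dist}^2(\cdot,C_n)$ gives any prescribed product of projections onto closed convex sets. The choice $\varphi_n=\lambda f_n-\langle\zeta_n,\cdot\rangle$, with convex $L$-smooth $f_n$ and $\lambda L\le1$, gives incremental and stochastic gradient methods with samples and noise drawn in advance. For these, the exponent in Theorem 3.3 depends on $\lambda$ and $M$ only through the total time $\lambda M$.

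## 5. The conclusion

For convex minimization with step size at most $1/L$, we determined up to absolute constants the dimension-free number of calls needed to reproduce the forward-backward iterates and, under quadratic growth, their limit. Inertia gives a square root saving at fixed accuracy. The saving disappears at high accuracy for every sequential algorithm, and it returns when calls are made in parallel. We have not treated step sizes between $1/L$ and $2/L$. We also leave open whether one algorithm can attain the optimal number of calls and the optimal number of rounds at once.
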